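\documentclass[review]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{On noise-induced synchronization of Lipschitz nodes over any connected noise layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of identical nonlinear nodes in which one scalar Ito noise, of intensity $\sigma^\ast$, spreads through an undirected connected Laplacian layer. In the condition of Russo and Shorten for global almost sure synchronization, this noise helps only if the eigenratio $\lambda_N^\ast/\lambda_2^\ast$ of the layer is below $\sqrt2$. We remove this restriction for globally Lipschitz nodes. With Lipschitz constant $\ell_f$ and no other coupling, every connected layer synchronizes the network once $(\sigma^\ast\lambda_2^\ast)^2\ge 2.07\,\ell_f$, and the best constant valid for all layers and node dimensions lies in $(2,2.07]$. For nodes that are only one-sided Lipschitz, we extend the admissible eigenratios to those below $3+2\sqrt2$. For eigenratios up to $3$ and no other coupling we find the exact worst-case threshold, and we show that it fails on every circulant layer of odd prime order with a larger eigenratio. We also prove that noise alone synchronizes FitzHugh--Nagumo oscillators and bistable agents over every connected layer.
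\end{abstract}

\end{frontmatter}

\section{Introduction}

Agreement among the agents of a network is usually obtained by coupling them strongly enough. When the available coupling is weak, noise offers another route, since multiplicative Ito noise can stabilize an unstable system almost surely \cite{Kha,Mao94}. Russo and Shorten \cite{RS} proposed to exploit this by adding a \emph{noise layer} to the network. This is a second graph, along whose edges the differences between the states are multiplied by a common white noise.

Suppose that the node dynamics is one-sided Lipschitz (QUAD) with constant $K_f$, and that the deterministic coupling has strength $\sigma$ and algebraic connectivity $\lambda_2$. Theorem 3 of \cite{RS}, which is their general criterion (Theorem 2 there) specialized to a noise layer, gives global almost sure synchronization if
\begin{equation}\label{eqn:old}
(\sigma^\ast)^2\left((\lambda_2^\ast)^2-\tfrac12(\lambda_N^\ast)^2\right)>K_f-\sigma\lambda_2 .
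\end{equation}
Starred quantities refer to the noise layer. The left side is positive only if $\lambda_N^\ast<\sqrt2\,\lambda_2^\ast$. Among unweighted graphs, this excludes all paths and stars with three or more nodes and all rings with four or more.

Global conditions have since been given for several related models: common noise acting inside the nodes \cite{RS2}, degenerate diffusions \cite{RWS}, quorum sensing networks \cite{FRB}, and intrinsic noise combined with independent noises on the links \cite{AS}. The same kind of restriction recurs. In \cite{RS2} and in \cite[Remark 1]{AS21}, for instance, common noise is shown to help when its upper and lower gains have ratio below $\sqrt2$. Della Rossa and DeLellis \cite{DD1,DD2} obtained necessary and sufficient conditions from a stochastic master stability function, but these concern local stability. We know of no earlier result giving global synchronization of nonlinear nodes by noise alone over an arbitrary connected layer.

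Our main result, Theorem \ref{thm:main}, does this for globally Lipschitz nodes. It shows that the error has exponential rate at most
$$
K_f-\sigma\lambda_2-\frac{(\sigma^\ast\lambda_2^\ast)^2}{2}+\frac{\ell^2}{(\sigma^\ast\lambda_2^\ast)^2},
$$
where $\ell$ is a Lipschitz constant that does not involve the noise layer. For $\sigma=0$ it also gives the sufficient condition $(\sigma^\ast\lambda_2^\ast)^2\ge2.07\,\ell_f$, which is within $3.5\%$ of what linear nodes require. The eigenvalue $\lambda_N^\ast$ appears in neither statement. The proof replaces the quadratic Lyapunov function by a weighted sum of norms over spectral bands of the noise Laplacian.

Three further results complete the picture. Under the QUAD hypothesis alone we improve (\ref{eqn:old}) whenever $\lambda_N^\ast>\lambda_2^\ast$, and we reach the threshold of linear nodes when $\lambda_N^\ast\le3\lambda_2^\ast$. We then show, with high-dimensional nodes, that the number $3$ is optimal and that QUAD alone cannot suffice for all layers. Finally, we reach the linear threshold on every connected layer for a class of nodes with cubic damping, provided the deterministic coupling is absent or commutes with the noise layer.

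Section \ref{sec:prel} collects the tools and Section \ref{sec:problem} sets up the problem. QUAD nodes are treated in Section \ref{sec:quad} and the main result is in Section \ref{sec:main}. Section \ref{sec:limits} contains the counterexamples and Section \ref{sec:app} the application to cubic nodes.

\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
We write $\abs{\cdot}$ for the Euclidean norm, $I_n$ for the identity matrix, $1_N$ for the vector of ones, and $x_+=\max(x,0)$. The process $b$ is a standard scalar Brownian motion, and $\log0=-\infty$.

\subsection{Stochastic differential equations}
Let $A$ be a symmetric operator on a Euclidean space $\sH$, with spectrum in $[a,\Lambda]$ and $a>0$. Let $g$ be a continuous adapted process, and let $e$ be a solution of
\begin{equation}\label{eqn:error}
de=g\,dt-Ae\,db
\end{equation}
that remains at $0$ if it ever reaches $0$. Its exponential rate is
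$$
\chi=\limsup_{t\to\infty}\frac1t\log\abs{e(t)}.
$$
The first lemma is the Ito formula for the norm of a component of $e$. It remains valid when that component vanishes.

\begin{Lemma}\label{lem:block}
Let $P$ be an orthogonal projection commuting with $A$, and let the spectrum of $A$ on the range of $P$ lie in $[\underline a,\overline a]$. Put
$$
r=\abs{Pe},\qquad u=Pe/r,\qquad m=u^TAu,\qquad q=\abs{Au}^2-m^2,
$$
with $u=0$, $m=\underline a$, $q=0$ when $r=0$. Then
$$
dr=\left(u^Tg+\tfrac12qr\right)dt-mr\,db,\qquad \underline a\le m\le\overline a,\qquad 0\le q\le(m-\underline a)(\overline a-m).
$$
\end{Lemma}
\begin{proof}
With $z=Pe$ and $r_\varepsilon=(r^2+\varepsilon)^{1/2}$, the Ito formula gives
$$
dr_\varepsilon=\left(\frac{z^Tg+\frac12\abs{Az}^2}{r_\varepsilon}-\frac{(z^TAz)^2}{2r_\varepsilon^3}\right)dt-\frac{z^TAz}{r_\varepsilon}\,db .
$$
The two integrands are bounded by $\abs g+\Lambda^2r$ and $\Lambda r$. As $\varepsilon\to0$ they converge pointwise to the stated ones, also where $r=0$. The ordinary and stochastic dominated convergence theorems give the identity. The upper bound on $q$ is the Bhatia--Davis inequality \cite{BD}, obtained by expanding $u^T(A-\underline a)(\overline a-A)u\ge0$.
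\end{proof}

The second lemma is a form of the classical logarithmic and scale function arguments, see \cite{Kha,Mao}.

\begin{Lemma}\label{lem:log}
Let $U:\sH\to\R$ satisfy $U(z)\ge c\abs z$ for some $c>0$. Suppose that $d\log U(e)=\beta\,dt-m\,db$ as long as $e\neq0$, with $a\le m\le2\Lambda$.
\begin{enumerate}
\item If $\beta\le\beta_0$ for a constant $\beta_0$, then $\chi\le\beta_0$ a.s.
\item If there are constants $C,\delta,R>0$ such that $\beta\le C$ always and $\beta\le-\delta$ whenever $\abs{\log U(e)}\ge R$, then $\chi<0$ a.s.
\end{enumerate}
\end{Lemma}
\begin{proof}
If $e$ reaches $0$ then $\chi=-\infty$, so we consider the event that it does not. A stochastic integral with bounded integrand is a.s.\ $o(t)$, which proves the first claim.

For the second, take a continuous, compactly supported $k\ge0$ with $k\ge2(C+\delta)/a^2$ on $[-R,R]$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\exp(-\int_0^yk)$, so that $c_1\le\psi'\le c_2$ for some positive constants. The process $\psi(\log U)$ has a bounded diffusion coefficient and drift $\psi'\cdot(\beta-km^2/2)\le-\delta c_1$. Hence $\limsup t^{-1}\psi(\log U)\le-\delta c_1$, and $\chi\le-\delta c_1/c_2$.
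\end{proof}

\subsection{Complex networks}
Both layers are undirected graphs on the same $N\ge2$ nodes, with nonnegative weights. Their Laplacians $L$ and $L^\ast$ have eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$ and $0=\lambda_1^\ast\le\lambda_2^\ast\le\dots\le\lambda_N^\ast$. The noise layer is always assumed connected, so $\lambda_2^\ast>0$. The other layer may be disconnected.

\section{Problem statement}\label{sec:problem}

The network of \cite{RS} is
\begin{equation}\label{eqn:net}
dX=\left[F(t,X)-\sigma(L\otimes I_n)X\right]dt-\sigma^\ast(L^\ast\otimes I_n)X\,db,
\end{equation}
where: (i) $X$ stacks the states $x_i\in\R^n$; (ii) $F(t,X)$ stacks the vectors $f(t,x_i)$; (iii) $\sigma\ge0$ and $\sigma^\ast>0$. Throughout, $f$ is continuously differentiable and satisfies the QUAD condition
\begin{equation}\label{eqn:quad}
(x-y)^T\left(f(t,x)-f(t,y)\right)\le K_f\abs{x-y}^2\qquad\text{for all }t,x,y.
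\end{equation}
The coefficients of (\ref{eqn:net}) are then locally Lipschitz and satisfy the monotone growth condition on bounded time intervals. Hence there is a unique global solution \cite[Chapter 2]{Mao}.

Let $s=\frac1N\sum_ix_i$, $S=1_N\otimes s$ and $e=X-S$. Let $\sH\subset\R^{Nn}$ be the subspace where the node components sum to zero, and let $\Pi$ be the orthogonal projection onto it. We set
$$
a=\sigma^\ast\lambda_2^\ast,\qquad\Lambda=\sigma^\ast\lambda_N^\ast,\qquad K=K_f-\sigma\lambda_2 .
$$
The error solves (\ref{eqn:error}) on $\sH$ with $A=\sigma^\ast L^\ast\otimes I_n$ and $g=g(e)$, where
$$
g(z)=\Pi\left[F(t,S+z)-F(t,S)\right]-\sigma(L\otimes I_n)z,\qquad z\in\sH .
$$
We omit the dependence of $g$ on $(t,S)$, since all our estimates are uniform in these variables. By (\ref{eqn:quad}),
\begin{equation}\label{eqn:g}
z^Tg(z)\le K\abs z^2,\qquad z\in\sH .
\end{equation}
By uniqueness, $e$ remains at $0$ once it gets there.

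\begin{Definition}[\cite{RS}]
Network (\ref{eqn:net}) achieves complete stochastic synchronization if $\chi<0$ a.s.\ for every initial condition.
\end{Definition}

Linear nodes provide a benchmark. Let $f(t,x)=K_fx$, let $\sigma=0$ or $L=L^\ast$, and let $e(0)$ be an eigenvector of $A$ for the eigenvalue $a$. Then
\begin{equation}\label{eqn:linear}
e(t)=e(0)\exp\left((K-a^2/2)t-ab(t)\right),\qquad\chi=K-a^2/2 .
\end{equation}
In these cases, any condition that covers linear nodes must imply $a^2/2>K$. We call this inequality the \emph{linear threshold}.

\section{A sufficient condition for QUAD nodes}\label{sec:quad}

We begin with the hypotheses of \cite{RS}.

\begin{Theorem}\label{thm:quad}
If $f$ satisfies (\ref{eqn:quad}), then for every initial condition
$$
\chi\le K-\frac{a^2}2+\frac{(\Lambda-3a)_+^2}{16}\qquad a.s.
$$
Hence (\ref{eqn:net}) achieves complete stochastic synchronization if
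\begin{equation}\label{eqn:new}
(\sigma^\ast)^2\left(\tfrac12(\lambda_2^\ast)^2-\tfrac1{16}(\lambda_N^\ast-3\lambda_2^\ast)_+^2\right)>K_f-\sigma\lambda_2 .
\end{equation}
\end{Theorem}
\begin{proof}
Apply Lemma \ref{lem:block} with $P$ the identity, and write $m=a+x$ with $x\ge0$. By (\ref{eqn:g}), the drift of $\log\abs e$ is at most
$$
K+\frac{q-m^2}2\le K+\frac{x(\Lambda-a-x)-(a+x)^2}{2}=K-\frac{a^2}2+\frac{\Lambda-3a}2\,x-x^2 .
$$
Maximize over $x\ge0$ and use Lemma \ref{lem:log}.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item The left side of (\ref{eqn:new}) exceeds that of (\ref{eqn:old}) by $(\Lambda^2-a^2)/2-(\Lambda-3a)_+^2/16$, which is positive whenever $\Lambda>a$.
\item The left side of (\ref{eqn:new}) is positive exactly when $\lambda_N^\ast/\lambda_2^\ast<3+2\sqrt2$.
\item For $\lambda_N^\ast\le3\lambda_2^\ast$, condition (\ref{eqn:new}) is the linear threshold. If $\sigma=0$ or $L=L^\ast$, it is then necessary and sufficient for the synchronization of all nodes with QUAD constant $K_f$.
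\end{itemize}

\section{Inducing synchronization through any connected layer}\label{sec:main}

When $\Lambda/a$ is large, the Euclidean norm has a large Ito correction at states that mix distant eigenvalues. We avoid this by cutting the spectrum into bands and adding the norms of the corresponding components. Weighted sums of norms are standard for large-scale systems \cite{Sil}. What matters here is the choice of the bands. They are narrow enough to keep the Ito correction small, and wide enough for the drift between them to have a summable effect.

\begin{Theorem}\label{thm:main}
Let the noise layer be any connected graph, and let $f(t,\cdot)$ be globally Lipschitz with constant $\ell_f$ for all $t$.
\begin{enumerate}
\item Let $\ell_0\le\ell_f+\abs{K_f}$ be a Lipschitz constant of $x\mapsto f(t,x)-K_fx$ for all $t$, and put $\ell=\ell_0+\sigma(\lambda_N-\lambda_2)$. Then for every initial condition
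$$
\chi\le K_f-\sigma\lambda_2-\frac{(\sigma^\ast\lambda_2^\ast)^2}{2}+\frac{\ell^2}{(\sigma^\ast\lambda_2^\ast)^2}\qquad a.s.
$$
\item Network (\ref{eqn:net}) achieves complete stochastic synchronization if
$$
(\sigma^\ast\lambda_2^\ast)^2\ge2.07\,(\ell_f+\sigma\lambda_N).
$$
\end{enumerate}
\end{Theorem}
\begin{proof}
For $j\ge0$ let
$$
t_j=\frac{(j+1)(j+2)}2,\qquad\gamma_j=t_j-1-\frac{j^2}8=\frac{3j(j+4)}8 .
$$
Let $P_j$ be the spectral projection of $A$ for the band $[t_ja,t_{j+1}a)$, and let $r_j,u_j,m_j,q_j$ be as in Lemma \ref{lem:block}. Only finitely many $P_j$ are nonzero. For weights $\omega_j>0$ to be chosen, put
$$
V=\sum_j\omega_jr_j,\qquad\bar u=\sum_j\omega_ju_j,\qquad\pi_j=\frac{\omega_jr_j}V,\qquad m=\sum_j\pi_jm_j .
$$
Then $V$ is a norm of $e$, $\sum_j\pi_j=1$ and $a\le m\le\Lambda$. By Lemma \ref{lem:block}, $d\log V=\beta\,dt-m\,db$ with
$$
\beta=\frac{\bar u^Tg(e)}V+\frac12\sum_j\pi_jq_j-\frac{m^2}2 .
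$$

{\bf Estimate of the noise terms.} Write $m_j=a(t_j+x)$. Since $t_{j+1}-t_j=j+2$, Lemma \ref{lem:block} gives $q_j\le a^2x(j+2-x)$. Therefore
$$
a(m_j-a)-\frac{q_j}2\ge a^2\left(t_j-1-\frac{x(j-x)}2\right)\ge a^2\gamma_j .
$$
Combining this with $m^2/2\ge a^2/2+a(m-a)$, we get
\begin{equation}\label{eqn:key}
\beta\le-\frac{a^2}2+\frac1V\Big(\bar u^Tg(e)-a^2\sum_j\gamma_j\omega_jr_j\Big).
\end{equation}

{\bf Choice of weights for part 1.} We may assume $\ell>0$, since otherwise we can use any positive number in its place and let it tend to zero. The map $h(z)=g(z)-Kz$ is $\ell$-Lipschitz on $\sH$, with $h(0)=0$ and $z^Th(z)\le0$. Put
$$
\theta=\frac\ell{a^2},\qquad\omega_0=1,\qquad\omega_j=\frac{\theta\sqrt{1+\theta^2}}{\theta^2+\gamma_j}\quad(j\ge1).
$$
For $j\ge1$ we have $(\theta^2+\gamma_j)^2\ge4(1+\theta^2)(\gamma_j-1)$ and $\gamma_j-1\ge\frac7{15}\gamma_j$. Also $\sum_{j\ge1}1/\gamma_j=25/18$, by telescoping. Thus
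$$
\sum_{j\ge1}\omega_j^2\le\frac14\cdot\frac{15}7\cdot\frac{25}{18}\,\theta^2<\theta^2 .
$$
The $u_j$ are orthogonal, so $\abs{\bar u-u_0}\le\theta$ and $\abs{\bar u}\le\sqrt{1+\theta^2}$. It follows that
\begin{align*}
\bar u^Th(e)&=u_0^Th(P_0e)+(\bar u-u_0)^Th(P_0e)+\bar u^T\left(h(e)-h(P_0e)\right)\\
&\le\theta\ell r_0+\sqrt{1+\theta^2}\,\ell\sum_{j\ge1}r_j=a^2\sum_{j\ge0}(\theta^2+\gamma_j)\omega_jr_j .
\end{align*}
Since $\bar u^Te=V$, inequality (\ref{eqn:key}) gives $\beta\le K-a^2/2+a^2\theta^2$. Lemma \ref{lem:log} proves part 1.

{\bf Choice of weights for part 2.} Take $\omega_j=1/(1+2\gamma_j)=4/(3j^2+12j+4)$ for $j\ge0$. Then (\ref{eqn:key}) reads
$$
\beta\le\frac1V\Big(\bar u^Tg(e)-\frac{a^2}2\sum_jr_j\Big).
$$
Using $\omega_j\le\frac43(j+1)^{-2}$ for $j\ge4$, we find
$$
\abs{\bar u}^2\le1+\frac{16}{361}+\frac1{100}+\frac{16}{4489}+\frac{16}9\int_4^\infty\frac{dx}{x^4}<1.068<1.034^2 .
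$$
Moreover, $\abs{g(e)}\le(\ell_f+\sigma\lambda_N)\abs e\le\frac{a^2}{2.07}\sum_jr_j$ and $\sum_jr_j\ge V$. Hence
$$
\beta\le\left(\frac{1.034}{2.07}-\frac12\right)a^2<0,
$$
and Lemma \ref{lem:log} applies again.
\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item No relation between $L$ and $L^\ast$ is required. For $\sigma=0$, the network enters both parts only through $\sigma^\ast\lambda_2^\ast$.
\item As $\sigma^\ast\to\infty$, the difference between the bound in part 1 and the linear rate (\ref{eqn:linear}) tends to zero.
\item Connectivity cannot be dropped when $\sigma=0$: with $f=0$, the averages over different components never move. Thus a layer can synchronize all globally Lipschitz nodes by noise alone if and only if it is connected.
\end{itemize}

\section{Limits of noise-induced synchronization}\label{sec:limits}

One might expect the linear threshold to suffice on every layer. The next result shows that it does not, and that the number $3$ in Theorem \ref{thm:quad} is optimal. A Laplacian is circulant if its entry $(i,k)$ depends only on $i-k$ modulo $N$.

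\begin{Theorem}\label{thm:limits}
Let $\sigma=0$, let $\sigma^\ast>0$ and let $N$ be an odd prime. In each of the following cases there are a dimension $n$, a smooth, time-periodic, globally Lipschitz $f$ with the stated property, and an initial condition, such that $\abs{e(t)}$ grows exponentially with probability at least $1/2$.
\begin{enumerate}
\item $L^\ast$ is any connected circulant Laplacian with $\lambda_N^\ast>3\lambda_2^\ast$, and $f$ has Lipschitz constant $\ell_f<(\sigma^\ast\lambda_2^\ast)^2/2$.
\item $L^\ast$ is the Laplacian of the unweighted ring, $N$ exceeds an absolute constant, and $f$ satisfies (\ref{eqn:quad}) with $K_f<0$.
\end{enumerate}
\end{Theorem}

The node dynamics will move a small part of the slowest mode into the fastest one, let the noise act on it, and collect the result. The growth mechanism is that of staking a small fraction of one's capital on a favorable bet \cite{Kel}. The result is collected in additional coordinates so that no distance is expanded, a device suggested by the leapfrog lemma for contractions, see \cite{BC}.

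\begin{proof}
{\bf Construction of $f$.} Let $\zeta=\exp(2\pi\sqrt{-1}/N)$. The Fourier vectors diagonalize $L^\ast$. Choose $k_1,k_2\in\{1,\dots,N-1\}$ so that $(\zeta^{k_1i})_i$ and $(\zeta^{k_2i})_i$ are eigenvectors of $\sigma^\ast L^\ast$ for $a$ and $\Lambda$. As $N$ is an odd prime, there are $p_1,p_2\in\{1,\dots,N-1\}$ with
$$
2p_1k_1\equiv k_2,\qquad2p_2k_2\equiv k_1\pmod N .
$$
For a complex vector $z$ of any length and an integer $p\ge1$, define
$$
H_p(z)=\rho(\abs z)\Big(\sum_jz_j^2\big/\abs z^2\Big)^p,\qquad H_p(0)=0,
$$
where $0\le\rho(x)\le x$ and $\abs{\rho'}\le2$. The quotient has modulus at most $1$, and its real derivative has norm at most $4/\abs z$. Hence $H_p$ is Lipschitz with constant $2+4p\le6p$. Until the last step of the proof we take $\rho(x)=x$.

The construction has parameters $K_0\in\R$, $0<\mu\le\nu$, $T\ge1$ and an integer $M\ge1$. Put
$$
\tau=T+2,\qquad\epsilon=\frac{\sqrt{\mu\nu}}{12p_1},\qquad\eta=\frac\nu{12p_2}.
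$$
Fix a smooth nonzero $\phi:\R\to[0,1]$ supported in $(0,1)$, and let
$$
\phi_j(t)=\sum_{k\equiv j\ (\mathrm{mod}\ M)}\phi(t-k\tau+1),\qquad j=1,\dots,M .
$$
At any time at most one $\phi_j$ is nonzero. The node state is $x=(z,w)\in\C^M\times\C=\R^{2M+2}$. We take $f(t,x)=K_0x+h(t,x)$, where $h$ has components
\begin{align*}
h_{z_j}&=-(\mu+\nu\phi_j(t))z_j+\eta\phi_j(t)H_{p_2}(w),\\
h_w&=-(\mu+\nu)w+\epsilon H_{p_1}(z).
\end{align*}

{\bf Estimate of $K_f$ and $\ell_f$.} Let $\Delta$ denote the difference between the values at two states, and put
$$
D=\mu\abs{\Delta x}^2+\nu\sum_j\phi_j\abs{\Delta z_j}^2+\nu\abs{\Delta w}^2 .
$$
In the real inner product,
$$
\langle\Delta x,\Delta h\rangle\le-D+\frac\nu2\sum_j\phi_j\abs{\Delta z_j}\abs{\Delta w}+\frac{\sqrt{\mu\nu}}2\abs{\Delta z}\abs{\Delta w}\le-\frac D2 .
$$
So (\ref{eqn:quad}) holds with $K_f=K_0$. In $\Delta h$, the terms with coefficients $\mu$ and $\nu$ each have norm at most $\sqrt{\nu D}$, and those with $\eta$ and $\epsilon$ each have norm at most $\frac12\sqrt{\nu D}$. For $K_0\ge0$ this gives $\abs{\Delta f}^2\le K_0^2\abs{\Delta x}^2-K_0D+9\nu D$. Thus
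\begin{equation}\label{eqn:lip}
f\text{ is $K_0$-Lipschitz whenever }K_0\ge9\nu .
\end{equation}
Both estimates hold for every admissible $\rho$.

{\bf A family of solutions.} By the choice of $p_1$ and $p_2$, the states $x_i=(\zeta^{k_1i}\xi,\zeta^{k_2i}y)$, with $\xi\in\R^M$ and $y\in\R$, solve (\ref{eqn:net}) if
\begin{align*}
d\xi_j&=\left[(K_0-\mu-\nu\phi_j)\xi_j+\eta\phi_j\abs y\right]dt-a\xi_j\,db,\\
dy&=\left[(K_0-\mu-\nu)y+\epsilon\abs\xi\right]dt-\Lambda y\,db .
\end{align*}
Their average is zero, so $\abs e\ge\abs\xi$. We start from $\xi_j(0)=y(0)=1$. Let $\tilde\xi,\tilde y$ be $\xi,y$ divided by $\exp((K_0-\mu-a^2/2)t-ab(t))$, and put
$$
\gamma=\nu+\frac{\Lambda^2-a^2}2,\qquad R(t,t')=\exp\left(-(\Lambda-a)(b(t)-b(t'))-\gamma(t-t')\right).
$$
Variation of constants gives
\begin{equation}\label{eqn:tilde}
\frac{d\tilde\xi_j}{dt}=\phi_j\left(-\nu\tilde\xi_j+\eta\abs{\tilde y}\right),\qquad\tilde y(t)=R(t,0)+\epsilon\int_0^tR(t,t')|\tilde\xi(t')|\,dt' .
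\end{equation}
In particular, $y$ and all the $\xi_j$ stay positive.

{\bf Estimate of the growth rate.} The random variables
$$
W_k=\epsilon\eta\,\ee^{-\nu}\int_{k\tau-1}^{k\tau}\phi(t-k\tau+1)\int_{(k-1)\tau}^{(k-1)\tau+1}R(t,t')\,dt'\,dt,\qquad k\ge1,
$$
are independent and identically distributed. Put $Q_0=\ee^{-2\nu}|\tilde\xi(0)|^2$ and $Q_j=(1+W_j^2)Q_{j-1}$. We claim that $|\tilde\xi|^2\ge Q_j$ on $[j\tau,M\tau]$ for $0\le j\le M$.

Since $\int_0^{M\tau}\phi_j\le1$, we have $\tilde\xi_j\ge\ee^{-\nu}\tilde\xi_j(0)$ on $[0,M\tau]$ for every $j$. This proves the claim for the index $0$. If the claim holds up to $j-1$, then (\ref{eqn:tilde}) gives
$$
\tilde\xi_k\ge\ee^{-\nu}\tilde\xi_k(0)+W_k\sqrt{Q_{k-1}}\quad\text{on }[k\tau,M\tau],\qquad1\le k\le j.
$$
Squaring and summing over all coordinates yields $|\tilde\xi|^2\ge Q_0+\sum_{k\le j}W_k^2Q_{k-1}=Q_j$ on $[j\tau,M\tau]$, as claimed.

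The same argument applies in every period of length $M\tau$. By the strong law of large numbers, a.s.
\begin{equation}\label{eqn:growth}
\liminf_{t\to\infty}\frac1t\log\abs{\xi(t)}\ge K_0-\frac{a^2}2-\mu-\frac\nu{M\tau}+\frac{\mathbb E\log(1+W_1^2)}{2\tau}.
\end{equation}
Now set $\mu=(p_1p_2)^2\ee^{-2\gamma T}$, and take $M$ with $\nu/(M\tau)\le\mu$. In both cases below $T$ will be large enough that $\mu\le\nu$. We have
$$
W_1=\frac{\nu^{3/2}\ee^{-\nu}}{144}\,\ee^{-\gamma T}R(T+1,1)\,Y,
$$
where
$$
Y=\int_0^1R(1,t')\,dt'\int_0^1\phi(t)R(T+1+t,T+1)\,dt .
$$
The variable $Y$ is independent of $R(T+1,1)$. It is at least $\ee^{-2(\Lambda-a+\gamma)}\int\phi$ when $b$ oscillates by at most $1$ on each of $[0,1]$ and $[T+1,T+2]$, an event of fixed positive probability. By the Gaussian tail estimate,
$$
\mathbb P\left(R(T+1,1)\ge\ee^{\gamma T}\right)=\mathbb P\left(b(1)\ge\frac{2\gamma\sqrt T}{\Lambda-a}\right)\ge cT^{-1/2}\ee^{-\alpha\gamma T},
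$$
where
$$
\alpha=\frac{2\gamma}{(\Lambda-a)^2}=\frac{\Lambda+a}{\Lambda-a}+\frac{2\nu}{(\Lambda-a)^2}.
$$
On the intersection of these two events, $W_1$ is bounded below independently of $T$. After decreasing $c$, the right side of (\ref{eqn:growth}) is therefore at least $K_0-a^2/2+G$, with
$$
G=cT^{-3/2}\ee^{-\alpha\gamma T}-2(p_1p_2)^2\ee^{-2\gamma T}.
$$
Here $c>0$ depends only on $(\nu,\gamma,\Lambda-a)$ and can be chosen uniformly on compact subsets of $(0,\infty)^3$. In particular, $G$ does not depend on $K_0$.

{\bf Choice of parameters in case 1.} Since $\Lambda>3a$, we can fix $\nu\le a^2/36$ so small that $\alpha<2$. For large $T$ we then have $G>0$ and $\mu\le\nu$. Choose $K_0\in[a^2/4,a^2/2)$ with $K_0-a^2/2+G>0$. By (\ref{eqn:lip}), we can take $\ell_f=K_0<a^2/2$.

{\bf Choice of parameters in case 2.} A linear change of time multiplies $\sigma^\ast$ by a positive constant and $K_f$ by its square, so we may assume $\Lambda=1$. The ring has eigenvalues $4\sin^2(\pi k/N)$. We can take $k_1=1$, $k_2=(N+1)/2$ and $p_2=1$, and then $a=4\sin^2(\pi/(2N))\le\pi^2/N^2$.

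Let $\nu=1/10$ and $T=3\gamma^{-1}\log N$, so that $\mu\le N^{-4}\le\nu$. As $N\to\infty$ we have $\gamma\to3/5$ and $\alpha\to6/5$. With $c'>0$ independent of $N$,
$$
G-\frac{a^2}2\ge c'(\log N)^{-3/2}N^{-3\alpha}-\left(2+\frac{\pi^4}2\right)N^{-4}>0
$$
for large $N$. Choose $K_0<0$ with $K_0-a^2/2+G>0$.

{\bf Smoothing.} In both cases $\abs{\xi(t)}$ grows exponentially a.s. So does $y(t)$: restrict the integral in (\ref{eqn:tilde}) to $[t-1,t]$, and use that the oscillation of $b$ on this interval is a.s.\ $o(t)$. Both processes are positive and continuous. Hence there is $\delta>0$ such that, with probability at least $1/2$, both stay above $\delta$ for all time.

Choose a smooth admissible $\rho$ that vanishes near $0$ and satisfies $\rho(x)=x$ for $x\ge\delta$. The resulting $f$ is smooth and has the same bounds on $K_f$ and $\ell_f$. By pathwise uniqueness, its solution coincides on that event with the one constructed above.
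\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item Let $\sigma=0$ and let the layer be circulant of odd prime order. By Theorems \ref{thm:quad} and \ref{thm:limits}, the linear threshold suffices for all QUAD nodes, of all dimensions, if and only if $\lambda_N^\ast\le3\lambda_2^\ast$. It suffices on the ring of five nodes and fails on the ring of seven.
\item Let $C^\star$ be the infimum of the constants $C$ such that, for $\sigma=0$, the condition $(\sigma^\ast\lambda_2^\ast)^2\ge C\ell_f$ implies synchronization on all connected layers and in all dimensions. Theorems \ref{thm:main} and \ref{thm:limits} give $2<C^\star\le2.07$.
\item In case 2 the nodes are contracting, so they would synchronize without noise. On these rings, for a given $K_f\ge0$, no noise intensity works for all nodes satisfying (\ref{eqn:quad}). A threshold valid on every connected layer must therefore use more about $f$ than $K_f$.
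\end{itemize}

\section{Application to FitzHugh--Nagumo oscillators and collective decisions}\label{sec:app}

The node models used in \cite{RS} have a cubic term, so Theorem \ref{thm:main} does not cover them. For a class containing these models, the linear threshold itself suffices on every connected layer.

\begin{Theorem}\label{thm:cubic}
Split the state as $x=(v,w)$, where either group of coordinates may be empty. Assume that:
\begin{enumerate}
\item $f(t,x)=f_0(t,x)-\kappa(v^3,0)$, with $\kappa>0$ and the cube taken componentwise;
\item $f_0(t,x)=Jx+d(t)+\varphi(t,x)$, where $J$ is a constant matrix and $\varphi$ is bounded together with its first two derivatives in $x$;
\item $f_0$ satisfies (\ref{eqn:quad}) with constant $K_f$;
\item $\sigma L$ commutes with $L^\ast$, as happens when $\sigma=0$ or $L=L^\ast$.
\end{enumerate}
If $(\sigma^\ast\lambda_2^\ast)^2/2>K_f-\sigma\lambda_2$, then (\ref{eqn:net}) achieves complete stochastic synchronization.
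\end{Theorem}
\begin{proof}
The cubic term is monotone, so $f$ also satisfies (\ref{eqn:quad}). Applying Hypothesis 3 to distant points shows that $x^TJx\le K_f\abs x^2$.

Let $z_k$ be the components of $e$ in the eigenspaces of $A$, of which there are fewer than $N$. Superscripts $v$ and $w$ select the two groups of coordinates. For a small $\varepsilon>0$, consider the norms
$$
V_1=\sum_k\abs{z_k},\qquad V_2=\sum_k\abs{z_k^w}+\varepsilon\abs{e^v}.
$$
By Lemma \ref{lem:block}, $dV_i=D_i\,dt-m_iV_i\,db$ with $a\le m_i\le\Lambda$. The quantity $q$ vanishes for every summand except $\abs{e^v}$. Below, $C$ and $c$ are positive constants independent of $t$, $S$ and $e$.

{\bf Estimate of $D_1$.} Linearize $f_0$ at the mean $s$. The linear part and the coupling preserve the eigenspaces of $A$, and together they contribute at most $KV_1$. The remainder contributes at most $C\min(\abs e,\abs e^2)$.

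For the cubic term, write
$$
v_i^3-(s^v)^3=3(s^v)^2e_i^v+3s^v(e_i^v)^2+(e_i^v)^3 .
$$
Let $B=I_N\otimes\mathrm{diag}(s^v,0)$, which is symmetric and commutes with $A$. The cubic term contributes at most
$$
-3\kappa\sum_{z_k\ne0}\frac{\abs{Bz_k}^2}{\abs{z_k}}+\kappa\sqrt N\left(3\abs{Be}\abs{e^v}+\abs{e^v}^3\right).
$$
The sum is at least $\abs{Be}^2/\abs e$. Maximizing over the value of $\abs{Be}$ gives
\begin{equation}\label{eqn:D1}
D_1\le KV_1+C\min(\abs e,\abs e^2)+C\abs e\abs{e^v}^2 .
\end{equation}

{\bf Estimate of $D_2$.} Since $\varphi$ is bounded, the drift of $\sum_k\abs{z_k^w}$ is at most $K\sum_k\abs{z_k^w}+C(1+\abs{e^v})$. The map $f_0$ is Lipschitz, and $(x-y)(x^3-y^3)\ge(x-y)^4/4$ for real $x,y$. So the drift of $\abs{e^v}$ is at most $C_0\abs e-c\abs{e^v}^3$, with $C_0$ independent of $\varepsilon$. Fix $\varepsilon$ so that $K'=K+\varepsilon C_0<a^2/2$. Then
\begin{equation}\label{eqn:D2}
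D_2\le K'V_2+C(1+\abs{e^v})-\varepsilon c\abs{e^v}^3 .
\end{equation}
Using only the Lipschitz bound on $f_0$ and the sign of the cubic term, we also have $D_2\le C\abs e$.

{\bf Combination of the two norms.} For $U=V_1+V_2^2$ we have $d\log U=\beta\,dt-m\,db$, where
$$
m=\frac{m_1V_1+2m_2V_2^2}U\in[a,2\Lambda],\qquad\beta=\frac{D_1+2V_2D_2+m_2^2V_2^2}U-\frac{m^2}2 .
$$
For $\abs e\le1$, inequality (\ref{eqn:D1}) and $D_2\le C\abs e$ give
$$
\beta\le K-a^2/2+C\abs e .
$$
For $\abs e\ge1$, inequalities (\ref{eqn:D1}) and (\ref{eqn:D2}) give
$$
D_1+2V_2D_2\le2K'V_2^2+V_2\sup_{x\ge0}\left(C(1+x^2)-2\varepsilon cx^3\right)\le2K'V_2^2+CV_2 .
$$
In this range $V_2^2/U=1+O(1/\abs e)$ and $m=2m_2+O(1/\abs e)$. Hence
$$
\beta\le2K'-m_2^2+C/\abs e\le2K'-a^2+C/\abs e .
$$
Thus $\beta$ is bounded above, and it lies below a negative constant when $\abs e$ is small or large. The second part of Lemma \ref{lem:log} completes the proof.
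\end{proof}

\subsection*{Example: FitzHugh--Nagumo oscillators}
The nodes
$$
\dot v=c_0\left(v+w-v^3/3+u(t)\right),\qquad\dot w=-(v-a_0+b_0w)/c_0,
$$
with $c_0>0$ and a smooth stimulus $u$, satisfy Hypotheses 1--3. Here $K_f$ is the largest eigenvalue of the symmetric part of
$$
J=\begin{pmatrix}c_0&c_0\\-1/c_0&-b_0/c_0\end{pmatrix}.
$$
For the values $b_0=0.4$ and $c_0=2.8$ used in \cite{RS}, $K_f<3.25$. With $\sigma=0$ and noise on both variables as in (\ref{eqn:net}), the oscillators therefore synchronize over any connected layer once $\sigma^\ast\lambda_2^\ast\ge2.55$. Condition (\ref{eqn:old}) gives no conclusion at any intensity even for a path of three nodes.

\subsection*{Example: collective decisions}
For bistable agents, $f(x)=x-x^3$ and $K_f=1$. Under Hypothesis 4, the agents of (\ref{eqn:net}) reach agreement almost surely whenever $\sigma\lambda_2+(\sigma^\ast\lambda_2^\ast)^2/2>1$. Without deterministic coupling, $\sigma^\ast\lambda_2^\ast>\sqrt2$ suffices.

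\section{Conclusions}

A single Ito noise spreading over any connected undirected layer synchronizes globally Lipschitz nodes, at an intensity that depends on that layer only through its algebraic connectivity. The same holds for FitzHugh--Nagumo and bistable nodes when the deterministic coupling is absent or commutes with the noise layer. For general QUAD nodes, the linear threshold suffices up to eigenratio $3$ and can fail beyond it. Three questions remain open: (i) the value of $C^\star$ in $(2,2.07]$; (ii) the best bound for QUAD nodes at eigenratios above $3$, where we do not claim that Theorem \ref{thm:quad} is sharp; (iii) the extension to directed layers, nonlinear diffusions and several independent noises.

\end{document}
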